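# The Regression Lens Is Lossless: Sharp Minimax Equivalence for Classification with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear discriminant analysis can be carried out by regressing class indicators on the features, and the regression error then bounds the excess misclassification risk. We show that, with the right weights, the two learning problems have the same risk to first order. The weights are the surface areas of the Bayes decision boundaries. Every estimator of the regression matrix yields a classifier whose excess risk is at most its weighted excess squared loss. Conversely, every classifier, linear or not, yields an estimator that satisfies the reverse inequality. Both statements hold up to an explicit higher-order remainder.

The only structural requirement is that a uniformly consistent pilot estimator exists. The covariance matrix is unknown and arbitrary, the dimension does not enter, and the number of classes may grow almost linearly with the sample size. Minimax results therefore pass between regression and classification together with their constants. As an application, we find the exact asymptotic minimax excess risk for a sparse regression matrix and a growing number of equidistant classes.

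## 1 Introduction

Casting linear discriminant analysis (LDA) as a regression gives access to the many estimators developed for structured linear models. This paper determines how much misclassification a given regression error must cause. It also shows that, to first order, no other way of building a classifier does better.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. The label $Y$ is one of the basis vectors $e_1,\dots,e_L$ of $\mathbb R^L$, and we write $Y=k$ for $Y=e_k$. We assume
$$
\mathbb P\{Y=k\}=\pi_k,\qquad X\mid Y=k\ \sim\ N_p(\mu_k,\Sigma_w),\qquad \mathbb EX=0,
\tag{1.1}
$$
with $\Sigma_w$ positive definite. The parameter $\theta=(\pi,M,\Sigma_w)$, where $M=(\mu_1,\dots,\mu_L)$, is unknown. Put
$$
B^*=(\beta_1,\dots,\beta_L)=\Sigma_w^{-1}M,\qquad \Gamma=M^\top\Sigma_w^{-1}M .
$$
The Bayes rule $g^*$ selects the largest of the scores
$$
S_k(x)=\beta_k^\top x-\Gamma_{kk}/2+\log\pi_k .
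$$
We denote its error by $R^*$. The excess risk of a classifier $g$ is $\mathcal R(g)=\mathbb P\{g(X)\ne Y\}-R^*$.

Let $\Sigma=\operatorname{Cov}(X)$ and $D_\pi=\operatorname{diag}(\pi)$. The matrix of the regression of $Y$ on $X$ is $B=\Sigma^{-1}MD_\pi$. Bing, Li and Wegkamp (2024) proved that
$$
B^*=BH^{-1},\qquad H=D_\pi-B^\top\Sigma B=(D_\pi^{-1}+\Gamma)^{-1},
\tag{1.2}
$$
and used this identity to turn any estimator of $B$ into a classifier.

### 1.1 Existing approaches

Regression-based classifiers were studied by Hastie, Tibshirani and Buja (1994), Mai, Zou and Yuan (2012) and Gaynanova (2020). Bing, Li and Wegkamp (2024) analyze a generic estimator $\widehat B$. The leading term of their excess risk bound is $L^2\log n$ times the squared prediction error of $\widehat B$. For the lasso with $s$-sparse columns this gives $sL^2\log^2(n\vee p)/n$. They prove no converse, and they leave the optimal dependence on $L$ open.

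Lower bounds have been derived one structure at a time, and up to constants or logarithms. For two classes, Cai and Zhang (2019) treat sparse directions and Bing and Wegkamp (2023) treat factor models. The usual reduction to estimation rests on a triangle inequality for the excess risk. That inequality is not available across a general parameter set, because high-dimensional Gaussian laws with different covariances are typically almost singular.

For many classes, Abramovich and Pensky (2019) and Moryoussef and Kipnis (2026) study when accurate classification is possible, rather than the excess risk. Levy and Abramovich (2023) work in a logistic model. Exact asymptotic errors are known for a fixed number of classes when $p$ is proportional to $n$ (Thrampoulidis, Oymak and Soltanolkotabi, 2020; Loureiro et al., 2021).

### 1.2 Our contributions

(a) We identify a weighted squared loss for estimating $B$ and prove that it is equivalent to the excess risk (Theorem 2). The equivalence holds in both directions, with leading constant one, for arbitrary procedures. It gives a comparison of minimax risks over any parameter set that admits a uniformly consistent pilot (Corollary 3).

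(b) The result allows $L$ up to $n/\operatorname{polylog}(n)$. Refitting LDA on the $L$ fitted values would require estimating $L$ further parameters per class. We show that it is enough to make the estimation error nearly orthogonal to each class mean separately, at a logarithmic price per class.

(c) We apply the result to the sparse model of Bing, Li and Wegkamp (2024), with equally likely classes at common squared distance $\Delta$ and arbitrary unknown $\Sigma_w$. Under the conditions of Theorem 4, if $\log L=o(\log(p/s))$, the minimax excess risk is
$$
(1+o(1))\sqrt{\frac{\log L}{\Delta}}\;e^{\sqrt{\Delta\log L}-\Delta/4}\;\frac{s\log(p/s)}{n}.
\tag{1.3}
$$

Several ingredients have earlier sources. Quadratic expansions of the excess risk are classical in fixed dimension (Efron, 1975). The Laplacian of Gaussian interface areas is central in Milman and Neeman (2022). Our bound on near ties is a smoothed, second-order version of Nazarov's normal cone argument, presented in Klivans, O'Donnell and Servedio (2008). Recovering linear structure from the first moments or gradients of a classifier goes back to Chow (1961); see also De, Mossel and Neeman (2021).

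Section 2 gives the two constructions and Section 3 states the results. All proofs are in the appendices.

### 1.3 Notation

For $b,b'\in\mathbb R^p$, put $\langle b,b'\rangle=b^\top\Sigma_wb'$, $\|b\|^2=\langle b,b\rangle$ and $\|b\|_\Sigma^2=b^\top\Sigma b$. The $k$th column of $B$ is $B_k$. For a matrix $V$ with columns $v_k$, we write $v_{k\ell}=v_k-v_\ell$. For an $L\times L$ matrix, $\|\cdot\|_1$ is the largest absolute column sum.

We take $n\ge3$. The notation $a\lesssim b$, or $a=\widetilde O(b)$, means $|a|\le(\log n)^{c}\,b$. Here $c$ depends only on the constant $c_0$ in Assumptions 1 and 2 below. The symbols $O$ and $o$ have their usual meaning.

## 2 Methodology

### 2.1 The weighted regression loss

Let $f_{k\ell}$ be the density of $S_k(X)-S_\ell(X)$ given $Y=k$, and define
$$
w_{k\ell}=\pi_kf_{k\ell}(0)\;\mathbb P\Big\{S_k(X)=\max_jS_j(X)\ \Big|\ Y=k,\ S_k(X)=S_\ell(X)\Big\}.
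\tag{2.1}
$$
This is the weighted Gaussian area of the boundary between the Bayes regions of $k$ and $\ell$, divided by $\|\beta_{k\ell}\|$. It is symmetric in $k,\ell$ and depends only on $(\pi,\Gamma)$. Put
$$
[V,V']=\sum_{k<\ell}w_{k\ell}\langle v_{k\ell},v'_{k\ell}\rangle,\qquad
Q=\frac12\sum_{k<\ell}w_{k\ell}\,H^{-1}(e_k-e_\ell)(e_k-e_\ell)^\top H^{-1}.
$$
With $|y|_Q^2=y^\top Qy$, the regression loss of $\widehat B$ is its excess prediction error on a new pair:
$$
\begin{aligned}
\mathcal E(\widehat B)&=\mathbb E|Y-\widehat B^\top X|_Q^2-\mathbb E|Y-B^\top X|_Q^2\\
&=\frac12\sum_{k<\ell}w_{k\ell}\big\|(\widehat B-B)H^{-1}(e_k-e_\ell)\big\|_\Sigma^2 .
\end{aligned}
\tag{2.2}
$$
Since $\mathcal R\le1$, we also truncate $\mathcal E$, and we count a grossly inaccurate estimate as a failure. Set $\overline{\mathcal E}(\widehat B)=\min\{\mathcal E(\widehat B),1\}$ if $\|\widehat B_k-B_k\|_\Sigma\le\pi_k$ for all $k$, and $\overline{\mathcal E}(\widehat B)=1$ otherwise.

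### 2.2 Calibration of a pilot estimator

**Condition 1.** An estimator $\widetilde B$, computed from the $n$ observations, satisfies
$$
\mathbb P_\theta\big\{\|\widetilde B_k-B_k\|_\Sigma\le\delta\pi_k\text{ for all }k\big\}\ge1-\alpha .
$$

For example, the columnwise lasso bounds in Bing, Li and Wegkamp (2024, Appendix A.5) give $\delta^2$ of order $sL\log(n\vee p)/n$ under their assumptions.

We use $m$ further observations, split into four batches of size $\lfloor m/4\rfloor$. Put
$$
\lambda=\delta^2+\sqrt{L/m}.
$$
The tuning parameters are $\bar\delta=\delta(\log n)^{C_1}$, $\bar\lambda=\lambda(\log n)^{C_1}$ and $\bar t=\delta(\log n)^{C_2}$. The constants $C_1$ and then $C_2$ are chosen sufficiently large. If a step below is undefined, the output is arbitrary.

From the first batch, compute the class frequencies $\widehat\pi$ and the second moment matrix $\widehat\Sigma$. Following (1.2), set
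$$
(\widetilde\beta_1,\dots,\widetilde\beta_L)=\widetilde B\widehat H^{-1},\qquad \widehat H=D_{\widehat\pi}-\widetilde B^\top\widehat\Sigma\widetilde B .
$$

Let $\mathcal V$ be a subspace of dimension at most $2L$ that contains every $\widetilde\beta_k$. Take a batch independent of $\mathcal V$ and of these vectors, with class means $\bar X_k$ and pooled within-class covariance $\widehat\Sigma_w$. Write $\langle b,b'\rangle_{\rm e}=b^\top\widehat\Sigma_wb'$, with norm $\|\cdot\|_{\rm e}$. Define the convex set
$$
\mathcal K(\mathcal V)=\Big\{A=(a_1,\dots,a_L)\in\mathcal V^L:\ \max_k\|a_k-\widetilde\beta_k\|_{\rm e}\le\bar\delta,\ \ \max_{k,\ell}\big|\widetilde\beta_\ell^\top(\widehat\Sigma_wa_k-\bar X_k)\big|\le\bar\lambda\Big\}.
$$
The second constraint is of the Dantzig type used by Cai and Liu (2011), with the pilot directions in place of the coordinates.

Using the second batch, choose any $A^0\in\mathcal K(\operatorname{span}\{\widetilde\beta_k\})$ and set
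$$
\widehat\Gamma=A^{0\top}\widehat\Sigma_wA^0,\qquad \widehat\Omega=D_{\widehat\pi}^{-1}+\widehat\Gamma .
$$
Let $\widehat w_{k\ell}$ be the weights (2.1) of $(\widehat\pi,\widehat\Gamma)$. Define $[\cdot,\cdot]_{\rm e}$ like $[\cdot,\cdot]$, using $\widehat w$ and $\langle\cdot,\cdot\rangle_{\rm e}$. For a $p\times L$ matrix $A$, let $g_A$ be the classifier that maximizes
$$
S^A_k(x)=a_k^\top x-\widehat\Gamma_{kk}/2+\log\widehat\pi_k .
$$
In the next two subsections, $\mathcal K(\mathcal V)$ and $\langle\cdot,\cdot\rangle_{\rm e}$ are formed from the fourth batch.

### 2.3 From regression to classification

Given an estimator $\widehat B$, let $\mathcal V$ be spanned by its columns and the $\widetilde\beta_k$. Let $y_{k\ell}$ be the $\|\cdot\|_{\rm e}$-projection of $\widehat B\widehat\Omega(e_k-e_\ell)$ onto the ball $\{y\in\mathcal V:\|y-\widetilde\beta_{k\ell}\|_{\rm e}\le2\bar\delta\}$. Return the classifier $g_{\widehat A}$, where $\widehat A$ solves the convex program
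$$
\min_{A\in\mathcal K(\mathcal V)}\ \sum_{k<\ell}\widehat w_{k\ell}\|a_{k\ell}-y_{k\ell}\|_{\rm e}^2 .
\tag{2.3}
$$

### 2.4 From classification to regression

Given a classifier $\widehat g$, write $g^0=g_{A^0}$. Let $g'(x)=\widehat g(x)$ if $S^{A^0}_{\widehat g(x)}(x)\ge\max_kS_k^{A^0}(x)-2\bar t$, and $g'(x)=g^0(x)$ otherwise. Put
$$
h_k=\mathbf 1\{g'=k\}-\mathbf 1\{g^0=k\}.
$$
Let $X'_1,\dots,X'_N$ be the features of class $k$ in the third batch, and define
$$
\widehat c_k=\widehat\pi_k\int\nabla h_k\Big(\sum_{i=1}^N\omega_iX'_i\Big)\,d\omega .
\tag{2.4}
$$
Here $d\omega$ is the uniform distribution on $\{\omega\in\mathbb R^N:\sum_i\omega_i=\sum_i\omega_i^2=1\}$. Although $h_k$ is not differentiable, the average smooths it as a Radon transform does. Lemma 8 defines (2.4) rigorously.

Let $\mathcal V$ be spanned by the $\widehat c_k$ and the $\widetilde\beta_k$. Return the estimator $\widehat A\,\widehat\Omega^{-1}$, where $\widehat A$ solves
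$$
\max_{A\in\mathcal K(\mathcal V)}\ \sum_k\langle\widehat c_k,a_k\rangle_{\rm e}-\frac12[A-A^0,A-A^0]_{\rm e}.
\tag{2.5}
$$

## 3 Theoretical guarantees

Fix $c_0\ge1$. Distances and areas refer to the Mahalanobis metric.

**Assumption 1.** $1/(c_0L)\le\pi_k\le c_0/L$ for all $k$.

**Assumption 2.** $\max_k\Gamma_{kk}\le c_0\log n$. Any two class means are at distance at least $1/c_0$, and any three span a triangle of area at least $1/c_0$.

**Assumption 3.** $m\le n$ and $\sqrt{L/m}\le\delta\le(\log n)^{-C}$, where $C=C(c_0)$ is sufficiently large.

By Heron's formula, the area condition holds if all squared distances lie in $[c\Delta,\Delta]$ for a constant $c>1/4$ and some $\Delta\ge1$. The matrix $M$ need not have rank $L-1$. Nothing is assumed about $p$ or the spectrum of $\Sigma_w$.

All remainders are expressed through
$$
\kappa=\min\{R^*,1-R^*\},\qquad \varrho=\kappa\delta\lambda=\kappa\big(\delta^3+\delta\sqrt{L/m}\big).
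$$

### 3.1 An expansion of the excess risk

Call a $p\times L$ matrix $V$ *small* if
$$
\max_k\|v_k\|\lesssim\delta,\qquad \max_{k,\ell}|v_k^\top\mu_\ell|\lesssim\lambda .
$$
A family of affine functions $\varepsilon_k(x)=v_k^\top x+\varepsilon_k(0)$ is small if $V$ is small and $\max_k|\varepsilon_k(0)|\lesssim\lambda$. Let $g_\varepsilon$ maximize $S_k+\varepsilon_k$. Define the measure $\nu(\cdot)=\mathbb P\{X\in\cdot\,,\ Y=g^*(X)\}$.

**Proposition 1.** *Under Assumptions 1–3, let $\varepsilon$ and $\varepsilon'$ be small, with slope matrices $V$ and $V'$. Then*
$$
\mathcal R(g_\varepsilon)=\tfrac12[V,V]+\widetilde O(\varrho),\qquad
\int(\varepsilon'_{g_\varepsilon}-\varepsilon'_{g^*})\,d\nu=[V,V']+\widetilde O(\varrho).
$$

*Proof.* See Appendix A.1. ∎

The logarithmic powers in the conclusion depend on those in the hypothesis. The constant $C$ in Assumption 3 is chosen last, larger than all of them. When $L$ is large, the columns of a small matrix may lie entirely in the span of the $\beta_k$. The proposition only asks that they be nearly orthogonal to each $\beta_k$ separately.

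### 3.2 Equivalence of classification and regression

**Theorem 2.** *Let $\theta$ satisfy (1.1), and let Condition 1 and Assumptions 1–3 hold.*

*(a) For any estimator $\widehat B$ based on the $n$ observations, the classifier $\widehat g$ of Section 2.3 satisfies*
$$
\mathbb E_\theta\mathcal R(\widehat g)\le\mathbb E_\theta\overline{\mathcal E}(\widehat B)+\varrho(\log n)^C+\alpha .
$$

*(b) For any classifier $\widehat g$ based on the $n$ observations, the estimator $\widehat B$ of Section 2.4 satisfies*
$$
\mathbb E_\theta\overline{\mathcal E}(\widehat B)\le\mathbb E_\theta\mathcal R(\widehat g)+\varrho(\log n)^C+\alpha .
$$

*Proof.* See Appendix A.2. ∎

For a parameter set $\Theta$, define the minimax risks based on $n$ observations by
$$
\mathfrak C_n(\Theta)=\inf_{\widehat g}\sup_{\theta\in\Theta}\mathbb E_\theta\mathcal R(\widehat g),\qquad
\mathfrak R_n(\Theta)=\inf_{\widehat B}\sup_{\theta\in\Theta}\mathbb E_\theta\overline{\mathcal E}(\widehat B).
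$$
Neither construction depends on $\theta$, so the following is immediate.

**Corollary 3.** *Let $\Theta$ be any set on which the hypotheses of Theorem 2 hold with a common pilot. With $\bar\varrho=\sup_\Theta\varrho\,(\log n)^C+\alpha$,*
$$
\mathfrak C_{n+m}(\Theta)\le\mathfrak R_n(\Theta)+\bar\varrho,\qquad
\mathfrak R_{n+m}(\Theta)\le\mathfrak C_n(\Theta)+\bar\varrho .
$$

To interpret the remainder, write $\delta^2=DL/n$, so that $D$ is the effective number of parameters per class. Take $m\asymp n/\log n$. Suppose that the regression risk is of order $\kappa\delta^2$, and that $\alpha$ is of smaller order. Up to logarithms, the relative remainder is then
$$
\sqrt{DL/n}+1/\sqrt D .
$$
It vanishes when $\operatorname{polylog}(n)\le D\le n/(L\operatorname{polylog}(n))$.

**Remark 1 (Scope).** Some remainder is unavoidable. If equally likely, equidistant means are known up to a common scale, then $g^*$ is known while $B$ is not. The theorem does not cover parameter sets on which consistent estimation is impossible. We have not optimized the logarithms, and we make no claim that (2.4) can be computed efficiently.

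### 3.3 Equidistant classes and a sparse regression matrix

Suppose that $\pi_k=1/L$ and that all squared distances between means equal a fixed $\Delta>0$. Put $\gamma=\sqrt{\Delta/2}$. Then $\Gamma=\gamma^2(I-\mathbf 1\mathbf 1^\top/L)$ and $B^*=(L+\gamma^2)B$.

Up to a common shift, the scores given $Y=k$ are distributed as $\gamma Z_j$, with independent $Z_j\sim N(\gamma\mathbf 1\{j=k\},1)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Then (2.1) gives $w_{k\ell}=2\tau_L/L^3$, where
$$
\tau_L=\frac{L^2}{2\gamma}\int\varphi(y)\varphi(y-\gamma)\Phi(y)^{L-2}\,dy .
$$
Centering the rows of $\widehat B$ does not change $\mathcal E$. For $\widehat B\mathbf 1=0$, the loss is a multiple of the ordinary prediction error:
$$
\mathcal E(\widehat B)=\tau_L\,(1+\gamma^2/L)^2\,\|\Sigma^{1/2}(\widehat B-B)\|_F^2 .
\tag{3.1}
$$
As $L\to\infty$,
$$
\tau_L=(1+o(1))\sqrt{\frac{\log L}{\Delta}}\;e^{\sqrt{\Delta\log L}-\Delta/4}.
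\tag{3.2}
$$
In this geometry, $\tau_L$ replaces the factor $L^2\log n$ of Section 1.1, whatever structure is imposed on $B$.

Let $\Theta(s,\Delta)$ consist of all such parameters for which every column of $B$ has at most $s$ nonzero entries. The matrix $\Sigma_w$ is unrestricted.

**Theorem 4.** *There is a constant $C'=C'(\Delta)$ with the following property. Suppose that $L,s\to\infty$, $p\ge sL^2$ and*
$$
(\log n)^{C'}\le s\log(p/s)\le\frac{n}{L(\log n)^{C'}} .
$$
*Then*
$$
(1-o(1))\,\tau_L\,\frac{s\log\{p/(sL)\}}n\ \le\ \mathfrak C_n(\Theta(s,\Delta))\ \le\ (1+o(1))\,\tau_L\,\frac{s\log(pL/s)}n .
$$

*Proof.* See Appendix A.3, which also proves (3.2). ∎

The two sides differ by a factor of at most $3+o(1)$. They coincide asymptotically, and give (1.3), when $\log L=o(\log(p/s))$. The factor 2 familiar from sparse estimation is absent because the rows of $B$ sum to zero. Each active feature must therefore appear in at least two columns.

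## Appendix A. Main proofs

Given their inputs, the constructions commute with invertible linear maps of the features. Except in Appendix A.3, we therefore take $\Sigma_w=I$, so that $\beta_k=\mu_k$.

A quantity is *negligible* if it is at most $n^{-K}$, where the constant $K$ can be made as large as needed by increasing other constants. We have $L\le n$ and $\delta,\lambda\ge n^{-1/2}$. Also $1-R^*\ge1/L$, and comparing two classes shows that $R^*\ge n^{-K_0}$ for some $K_0(c_0)$. Polynomially many negligible terms thus sum to less than $\varrho$. All integrands below have polynomially bounded second moments, so by Cauchy–Schwarz we may discard negligible sets. Note that $\delta^2\le\lambda\le2\delta$.

Let $D_2(x)\le D_3(x)$ be the gaps between the largest score at $x$ and the second and third largest. Set $D_3=\infty$ if $L=2$.

For $k\ne\ell$, put $d_{k\ell}=\mu_{k\ell}/\|\mu_{k\ell}\|^2$. Every $x$ is uniquely $z+ud_{k\ell}$, with $S_k(z)=S_\ell(z)$ and $u=S_k(x)-S_\ell(x)$. Given $Y=k$, these two components of $X$ are independent, and
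$$
u\sim N\big(\|\mu_{k\ell}\|^2/2+\log(\pi_k/\pi_\ell),\ \|\mu_{k\ell}\|^2\big),\qquad z\sim N(z_{k\ell},P_{k\ell}).
$$
Here $z_{k\ell}=(\mu_k+\mu_\ell)/2-\log(\pi_k/\pi_\ell)d_{k\ell}$, and $P_{k\ell}$ is the projection onto $d_{k\ell}^\perp$. Define
$$
\sigma_{k\ell}=\pi_kf_{k\ell}(0)\,N(z_{k\ell},P_{k\ell}),\qquad
F_{k\ell}=\{S_k=S_\ell>S_j\text{ for all }j\ne k,\ell\}.
$$
Then $\sigma_{k\ell}=\sigma_{\ell k}$ and $w_{k\ell}=\sigma_{k\ell}(F_{k\ell})$. Where class $k$ has the largest score and $u\le1$,
$$
\nu(dx)=\frac{f_{k\ell}(u)}{f_{k\ell}(0)}\,\sigma_{k\ell}(dz)\,du=(1+O(u))\,\sigma_{k\ell}(dz)\,du .
\tag{A.1}
$$

Finally, let $\Lambda\ge1$ be a large constant multiple of $\log n$. It bounds all $\|\mu_k\|^2$ and $|\mu_j^\top d_{k\ell}|$. The set $\mathcal G=\{x:\max_k|\mu_k^\top x|<\Lambda\}$ has negligible complement under $\nu$ and under every $\sigma_{k\ell}$.

### A.1 Proof of Proposition 1

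Call a classifier $g$ *local* if $S_{g^*}-S_g\lesssim\delta$ outside a $\nu$-negligible set. For any classifier, $\mathcal R(g)=\int(1-e^{S_g-S_{g^*}})\,d\nu$. A local one differs from $g^*$ only where $D_2\lesssim\delta$, so Lemma 6 gives
$$
\mathcal R(g)=\int(S_{g^*}-S_g)\,d\nu+\widetilde O(\kappa\delta^3).
\tag{A.2}
$$

Choose $t\lesssim\delta$ such that all $|\varepsilon_k|$ and $|\varepsilon'_k|$ are at most $t/2$ outside a set that is negligible under $\nu$ and every $\sigma_{k\ell}$. Then $g_\varepsilon$ is local, and it remains to evaluate
$$
I_1=\int(S_{g^*}-S_{g_\varepsilon})\,d\nu,\qquad I_2=\int(\varepsilon'_{g_\varepsilon}-\varepsilon'_{g^*})\,d\nu .
$$

*Step 1: reduction to the faces.* Both integrands are bounded by $2t$ and vanish unless $D_2\le2t$. Put $t'=(2+4\Lambda)t$. For each ordered pair, define
$$
T_{k\ell}=\{z+ud_{k\ell}:\ z\in F_{k\ell},\ D_3(z)>t',\ 0<u\le2t\}.
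$$
The move from $z$ to $z+ud_{k\ell}$ changes each score by at most $2\Lambda t$. On $T_{k\ell}$, therefore, class $k$ is first, class $\ell$ is second, and all other scores are more than $2t$ below both. These sets are disjoint and cover $\{0<D_2\le2t,\ D_3>2t'\}$. By Lemma 6, the complement of their union contributes $\widetilde O(\kappa\delta^3)$ to each integral.

On $T_{k\ell}$, write $\xi=\varepsilon_\ell(z)-\varepsilon_k(z)$, and define $\xi'$ likewise. Since $|v_j^\top d_{k\ell}|\lesssim\lambda$, we have $g_\varepsilon=\ell$ for $0<u<(1+\widetilde O(\lambda))\xi_+$, and $g_\varepsilon=k$ for larger $u$. By (A.1), integrating over $u$ gives $\xi_+^2/2+\widetilde O(\delta^3)$ in $I_1$ and $\xi_+\xi'+\widetilde O(\delta^3)$ in $I_2$.

Add the contributions of $(k,\ell)$ and $(\ell,k)$, and restore the parts of the faces where $D_3\le t'$. By Lemma 6,
$$
I_1=\frac12\sum_{k<\ell}\int_{F_{k\ell}}\xi^2\,d\sigma_{k\ell}+\widetilde O(\kappa\delta^3),\qquad
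I_2=\sum_{k<\ell}\int_{F_{k\ell}}\xi\xi'\,d\sigma_{k\ell}+\widetilde O(\kappa\delta^3).
$$

*Step 2: integration over the faces.* By polarization, it suffices to prove
$$
\sum_{k<\ell}\int_{F_{k\ell}}\xi^2\,d\sigma_{k\ell}=[V,V]+\widetilde O(\varrho).
\tag{A.3}
$$
Fix a pair and put $v=P_{k\ell}v_{\ell k}$. Then $\|v-v_{\ell k}\|\lesssim\lambda$ and $|v^\top\mu_j|\lesssim\lambda$ for all $j$. For $z\sim N(z_{k\ell},P_{k\ell})$, we have $\xi=\|v\|\zeta+\widetilde O(\lambda)$, where $\zeta$ is the standard normal coordinate of $z-z_{k\ell}$ along $v$. Hence
$$
\int_{F_{k\ell}}\xi^2\,d\sigma_{k\ell}=w_{k\ell}\big(\|v_{k\ell}\|^2+\widetilde O(\delta\lambda)\big)+\|v\|^2\int_{F_{k\ell}}(\zeta^2-1)\,d\sigma_{k\ell},
\tag{A.4}
$$
where the last term is absent if $v=0$.

Form $z'$ from $z$ by replacing $\zeta$ with an independent copy. The pair $(z,z')$ is exchangeable, and $\mathbb E[\mathbf 1\{z'\in F_{k\ell}\}(\zeta^2-1)]=0$. Outside a negligible event, $|\zeta|\lesssim1$ and the scores at $z$ and $z'$ differ by $\widetilde O(\lambda/\|v\|)$. Up to negligible terms,
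$$
\begin{aligned}
\big|\mathbb E[\mathbf 1\{z\in F_{k\ell}\}(\zeta^2-1)]\big|&\lesssim\mathbb P\{z\in F_{k\ell},\ z'\notin F_{k\ell}\}\\
&\le\mathbb P\{z\in F_{k\ell},\ D_3(z)\lesssim\lambda/\|v\|\}.
\end{aligned}
$$
On the last event, $\|v\|^2\lesssim\min\{\delta^2,\lambda^2/D_3^2\}$. By Lemma 6, the last terms of (A.4) sum, up to logarithms, to at most
$$
\sum_{k<\ell}\int_{F_{k\ell}\cap\mathcal G}\min\Big\{\delta^2,\frac{\lambda^2}{D_3^2}\Big\}\,d\sigma_{k\ell}\ \lesssim\ \int_0^{\delta^2}\frac{\kappa\lambda}{\sqrt y}\,dy=2\varrho .
$$
Since $\sum w_{k\ell}\lesssim\kappa$, this proves (A.3). ∎

### A.2 Proof of Theorem 2

We have $\|b\|\le\|b\|_\Sigma\lesssim\|b\|$ and $\|B_k\|_\Sigma\le\pi_k\Gamma_{kk}^{1/2}$. Together with (1.2), this gives
$$
\max_k\|B_k\|\lesssim1/L,\qquad \|H\|_1\lesssim1/L,\qquad \|H^{-1}\|_1\lesssim L .
\tag{A.5}
$$
Right multiplication by a matrix $T$ increases the largest column norm by a factor of at most $\|T\|_1$. We write $P$ for the orthogonal projection onto $\mathcal V$.

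**Lemma 5.** *On the event in Condition 1, the following hold outside a negligible event.*

*(i) $|\widehat\pi_k/\pi_k-1|\lesssim\lambda$ and $\|\widetilde\beta_k-\beta_k\|\lesssim\delta$ for all $k$.*

*(ii) For each subspace used in Section 2, $\langle b,b'\rangle_{\rm e}=\langle b,b'\rangle+\widetilde O(\lambda\|b\|\|b'\|)$ on $\mathcal V$. Moreover $PB^*\in\mathcal K(\mathcal V)$, and $A-B^*$ is small for every $A\in\mathcal K(\mathcal V)$.*

*(iii) $\max_{k,\ell}|\widehat\Gamma_{k\ell}-\Gamma_{k\ell}|\lesssim\lambda$, $\ \|\widehat\Omega-H^{-1}\|_1\lesssim L\lambda$, and $\sum_{k<\ell}|\widehat w_{k\ell}-w_{k\ell}|\lesssim\kappa\delta$.*

*Proof.* (i) The first claim is Bernstein's inequality. It also shows that each batch has of order $m/L$ observations per class.

Given $\widetilde B$, each $\widetilde B_k^\top X$ is sub-Gaussian with norm $\widetilde O(1/L)$. The entries of $\widetilde B^\top\widehat\Sigma\widetilde B-B^\top\Sigma B$ are therefore $\widetilde O(\delta/L^2)$, and $\|\widehat H-H\|_1\lesssim\delta/L$. By (A.5) and a Neumann series, $\|\widehat H^{-1}-H^{-1}\|_1\lesssim L\delta$. The second claim follows from
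$$
\widetilde B\widehat H^{-1}-B^*=(\widetilde B-B)\widehat H^{-1}+B(\widehat H^{-1}-H^{-1}).
$$

(ii) The restriction of $\widehat\Sigma_w$ to $\mathcal V$ is a normalized Wishart matrix of dimension at most $2L$, with of order $m$ degrees of freedom. It is within $\widetilde O(\sqrt{L/m})$ of the identity in operator norm. Gaussian tails and a union bound give $|\widetilde\beta_\ell^\top(\bar X_k-\mu_k)|\lesssim\lambda$ for all $k,\ell$. Uniformly over $a\in\mathcal V$ with $\|a\|\lesssim1$, it follows that
$$
\widetilde\beta_\ell^\top(\widehat\Sigma_wa-\bar X_k)=\langle\widetilde\beta_\ell,a-\beta_k\rangle+\widetilde O(\lambda).
$$
The inner product vanishes at $a=P\beta_k$, and $\|P\beta_k-\widetilde\beta_k\|\le\|\beta_k-\widetilde\beta_k\|$. Hence $PB^*$ is feasible when $C_1$ is large.

Conversely, a feasible $A$ has $\|a_k-\beta_k\|\lesssim\delta$ and $|\langle\widetilde\beta_\ell,a_k-\beta_k\rangle|\lesssim\lambda$. Replacing $\widetilde\beta_\ell$ by $\beta_\ell$ adds $\widetilde O(\delta^2)$.

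(iii) The first two claims follow from (i), (ii) and the smallness of $A^0-B^*$. Apply the square root of the restriction of $\widehat\Sigma_w$ to the columns of $A^0$. The resulting vectors have Gram matrix $\widehat\Gamma$ and are within $\widetilde O(\delta)$ of the $\mu_k$. Lemma 7 gives the last claim. ∎

We work on the event of Lemma 5. Both losses are bounded by one, so its complement contributes at most $\alpha$ plus a negligible term. For arrays $(b^{k\ell})$ and $(\bar b^{k\ell})$ in $\mathcal V$ with norms $\widetilde O(\delta)$, Lemmas 5 and 6 give
$$
\sum_{k<\ell}\widehat w_{k\ell}\langle b^{k\ell},\bar b^{k\ell}\rangle_{\rm e}=\sum_{k<\ell}w_{k\ell}\langle b^{k\ell},\bar b^{k\ell}\rangle+\widetilde O(\varrho).
\tag{A.6}
$$

**Part (a).** We may assume $\|\widehat B_k-B_k\|_\Sigma\le\pi_k$ for all $k$, since otherwise $\overline{\mathcal E}(\widehat B)=1$. Put $y^*_{k\ell}=\widehat BH^{-1}(e_k-e_\ell)\in\mathcal V$. By (A.5) and Lemma 5(iii), this vector is within $\widetilde O(\lambda)$ of $\widehat B\widehat\Omega(e_k-e_\ell)$.

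The ball that defines $y_{k\ell}$ contains $P\beta_{k\ell}$ and has radius $\widetilde O(\delta)$. Thus $\|y_{k\ell}-P\beta_{k\ell}\|\lesssim\delta$, and projection onto the ball does not increase the $\|\cdot\|_{\rm e}$-distance to $P\beta_{k\ell}$. These two facts imply
$$
\|y_{k\ell}-P\beta_{k\ell}\|^2\le\|y^*_{k\ell}-P\beta_{k\ell}\|^2+\widetilde O(\delta\lambda).
$$

Program (2.3) projects the array $(y_{k\ell})$ onto a convex set that contains $(P\beta_{k\ell})$. Using (A.6) on both sides of the resulting inequality,
$$
\sum_{k<\ell}w_{k\ell}\|\widehat a_{k\ell}-P\beta_{k\ell}\|^2\le\sum_{k<\ell}w_{k\ell}\|y^*_{k\ell}-P\beta_{k\ell}\|^2+\widetilde O(\varrho).
$$
Add $\sum w_{k\ell}\|(I-P)\beta_{k\ell}\|^2$ to both sides and put $V=\widehat A-B^*$. By Pythagoras and (2.2),
$$
\tfrac12[V,V]\le\mathcal E(\widehat B)+\widetilde O(\varrho).
$$
The family $S^{\widehat A}-S$ is small by Lemma 5, so Proposition 1 completes the proof.

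**Part (b).** Put $V^0=A^0-B^*$. For $C_2$ large, $\max_k|S^{A^0}_k-S_k|\le\bar t$ outside a $\nu$-negligible set. Off that set, $S_{g'}\ge S_{\widehat g}$ and $S_{g^*}-S_{g'}\le4\bar t$. Hence $g'$ is local and $\mathcal R(g')\le\mathcal R(\widehat g)+\varrho$. The rule $g^0$ is also local.

Define
$$
c_k=\pi_k\,\mathbb E[h_k(X)(X-\mu_k)\mid Y=k],\qquad q_k=\mathbb P\{h_k(X)\ne0\mid Y=k\}.
$$
The measure $\mathbb P\{X\in\cdot\,,\,Y=k\}$ has density $e^{S_k-S_{g^*}}\le1$ with respect to $\nu$. By Lemma 6,
$$
\sum_k\pi_kq_k\le2\nu(g'\ne g^0)\lesssim\kappa\delta .
\tag{A.7}
$$

*Step 1: a lower bound on the excess risk.* Let $V$ be any small matrix and $\varepsilon_k(x)=v_k^\top x$. Where $h_k\ne0$, the density just mentioned is $1+\widetilde O(\delta)$. Also $|v_k^\top\mu_k|\lesssim\lambda$. By (A.7) and then Proposition 1,
$$
\begin{aligned}
\sum_k\langle c_k,v_k\rangle&=\int(\varepsilon_{g'}-\varepsilon_{g^0})\,d\nu+\widetilde O(\varrho)\\
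&=\int(\varepsilon_{g'}-\varepsilon_{g^*})\,d\nu-[V^0,V]+\widetilde O(\varrho).
\end{aligned}
$$
Since $g_\varepsilon$ maximizes $S+\varepsilon$, we have pointwise
$$
\varepsilon_{g'}-\varepsilon_{g^*}\le(S_{g^*}-S_{g'})+(\varepsilon_{g_\varepsilon}-\varepsilon_{g^*})-(S_{g^*}-S_{g_\varepsilon}).
$$
Integrate, and apply (A.2) and Proposition 1. Uniformly over small $V$, this gives
$$
\sum_k\langle c_k,v_k\rangle+[V^0,V]\le\mathcal R(\widehat g)+\tfrac12[V,V]+\widetilde O(\varrho).
\tag{A.8}
$$

*Step 2: estimation of the $c_k$.* Put $\chi=\sum_k\|\widehat c_k-c_k\|$. Condition on the earlier data and on the labels of the third batch. Lemma 8, Lemma 5(i) and (A.7) give
$$
\sum_k\|c_k\|\lesssim\kappa\delta,\qquad \mathbb E\chi\lesssim\kappa\delta\big\{(L/m)^{1/4}+\lambda\big\}\lesssim\kappa\lambda .
\tag{A.9}
$$
The last step uses $2\delta(L/m)^{1/4}\le\lambda$.

*Step 3: the convex program.* Now take $V=\widehat A-B^*$, which is small. Since $PB^*$ is feasible, the optimality condition for (2.5) gives
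$$
\sum_k\langle\widehat c_k,\widehat a_k-P\beta_k\rangle_{\rm e}\ge[\widehat A-A^0,\widehat A-PB^*]_{\rm e}.
$$
Remove the subscripts ${\rm e}$ by Lemma 5(ii), (A.6) and (A.9). The projection $P$ can then be dropped, because the $\widehat c_k$ and the columns of $\widehat A-A^0$ lie in $\mathcal V$. We obtain
$$
\sum_k\langle c_k,v_k\rangle\ge[V-V^0,V]-\widetilde O(\varrho+\delta\chi).
$$
Together with (A.8), this yields
$$
\tfrac12[V,V]\le\mathcal R(\widehat g)+\widetilde O(\varrho+\delta\chi).
\tag{A.10}
$$

*Step 4: return to $B$.* By (A.5) and Lemma 5(iii), $\|\widehat\Omega^{-1}H^{-1}-I\|_1\lesssim\lambda$. For $\widehat B=\widehat A\,\widehat\Omega^{-1}$, the columns of $(\widehat B-B)H^{-1}$ are therefore within $\widetilde O(\lambda)$ of those of $V$. In particular $\|\widehat B_k-B_k\|_\Sigma\lesssim\delta/L$, which is below $\pi_k$ by Assumption 3. Moreover,
$$
\|v_{k\ell}\|_\Sigma^2=\|v_{k\ell}\|^2+\sum_j\pi_j(v_{k\ell}^\top\mu_j)^2=\|v_{k\ell}\|^2+\widetilde O(\lambda^2).
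$$
Hence $\overline{\mathcal E}(\widehat B)\le\frac12[V,V]+\widetilde O(\varrho)$. Take expectations in (A.10) and use (A.9). ∎

### A.3 Proof of Theorem 4

Let $Z_{(1)}\ge Z_{(2)}$ be the two largest of $L$ independent standard normal variables. The density of $Z_{(2)}$ is $L(L-1)\varphi\,\Phi^{L-2}(1-\Phi)$. This fact and a change of measure give
$$
\tau_L=\frac{L}{2\gamma(L-1)}\,\mathbb E\Big[\frac{\varphi(Z_{(2)})}{1-\Phi(Z_{(2)})}\,e^{\gamma Z_{(2)}-\gamma^2/2}\Big],\qquad
1-R^*=\frac1L\,\mathbb Ee^{\gamma Z_{(1)}-\gamma^2/2}.
$$
Both $Z_{(i)}-\sqrt{2\log L}$ tend to zero in probability, and they are uniformly sub-Gaussian by Gaussian concentration. The ratio $\varphi(y)/(1-\Phi(y))$ is at most $1+|y|$ and is asymptotic to $y$ as $y\to\infty$. This proves (3.2), and shows that $\kappa=O(\tau_L/L)$.

Put $r=sL\log(p/s)/n$. In this subsection, write $\|V\|^2=\sum_k\|v_k\|^2$. Since $\Sigma_w\preceq\Sigma\preceq(1+\gamma^2/L)\Sigma_w$, formula (3.1) becomes
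$$
\mathcal E\big(A/(L+\gamma^2)\big)=(1+o(1))\,\tau_LL^{-2}\|A-B^*\|^2\qquad\text{whenever }A\mathbf 1=0 .
\tag{A.11}
$$

*Step 1: reduction to regression.* Fix $\eta\in(0,1/2)$. The constants in $O(\cdot)$ may depend on $\eta$ and $\Delta$. Compute $\bar X_k$ and $\widehat\Sigma_w$ from the first $\lceil\eta n\rceil$ observations. Apply Wishart and chi-square tail bounds, with a union bound over supports. Outside a negligible event, for all $k$ and all $b,b'$ supported on a common set of size $2s$,
$$
|b^\top(\widehat\Sigma_w-\Sigma_w)b'|=O(\sqrt{r/L})\|b\|\|b'\|,\qquad |b^\top(\bar X_k-\mu_k)|=O(\sqrt r)\|b\|.
\tag{A.12}
$$
Let $\check\beta_k$ minimize $\frac12b^\top\widehat\Sigma_wb-b^\top\bar X_k$ over $s$-sparse $b$. Its error $v=\check\beta_k-\beta_k$ satisfies
$$
\tfrac12v^\top\widehat\Sigma_wv\le v^\top(\bar X_k-\widehat\Sigma_w\beta_k).
$$
By (A.12), $\|v\|\le K_\eta\sqrt r$ for a constant $K_\eta$.

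Dividing the $\check\beta_k$ by $L+\gamma^2$ gives a pilot with $\delta\asymp\sqrt r$ and negligible $\alpha$. For $m=\lfloor n/\log n\rfloor$ and $C'$ large, the remainder in Corollary 3 is $o(\tau_Lr/L)$. Since $p\ge sL^2$, both bounds in the theorem are of order $\tau_Lr/L$. It is therefore enough to prove them for $\mathfrak R_n$. The same proofs apply at sample sizes $n\pm m$.

*Step 2: upper bound.* We use progressive mixtures, as in Yang and Barron (1999). Condition on the first $\lceil\eta n\rceil$ observations and assume (A.12).

Let $\mathcal A$ consist of the matrices $A$ with $s$-sparse columns, zero row sums, and every column within $2K_\eta\sqrt r$ of $\check\beta_k$ in the $\widehat\Sigma_w$-norm. This set contains $B^*$. Its members have at most $sL/2$ nonzero rows. Their supports are therefore covered by at most
$$
\Big(\frac{2ep}{sL}\Big)^{sL/2}\Big(\frac{eL}2\Big)^{sL}
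$$
patterns with $s$ entries per column. For each pattern, take a minimal $\eta\sqrt{Lr}$-net in the norm $\|\widehat\Sigma_w^{1/2}\cdot\|_F$. By the volume bound, the union $\mathcal N\subset\mathcal A$ of these nets satisfies
$$
\log|\mathcal N|\le\tfrac12sL\log(pL/s)+O(sL).
$$
Some $A^\circ\in\mathcal N$ has $\|A^\circ-B^*\|^2\le2\eta^2Lr$.

Number the remaining observations $1,\dots,N$, and put
$$
\psi_i(A)=a_{Y_i}^\top X_i-\tfrac12a_{Y_i}^\top\widehat\Sigma_wa_{Y_i}.
$$
Let $\Pi_i$ be the distribution on $\mathcal N$ proportional to $\exp\sum_{j\le i}\psi_j$, and let $\bar A_i$ be its mean. Our estimator of $B^*$ is $\widehat A=N^{-1}\sum_{i=0}^{N-1}\bar A_i$.

Write $v=a_{Y_i}-\beta_{Y_i}$ and $W=X_i-\mu_{Y_i}$. Uniformly over $\mathcal N$, we have $\|v\|=O(\sqrt r)$, and (A.12) gives
$$
\bar\psi_i(A):=\psi_i(A)-\psi_i(B^*)=v^\top W-\tfrac12\|v\|^2+O(r/\sqrt L).
$$
The normalizing constants of the $\Pi_i$ telescope. Keeping only the term $A^\circ$ in the last one, we find
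$$
-\sum_{i=1}^N\mathbb E\log\int e^{\bar\psi_i}\,d\Pi_{i-1}\le\log|\mathcal N|+N(\eta^2+o(1))r .
\tag{A.13}
$$

Condition on the past and on $Y_i$. Put $Z=\int e^{v^\top W-\|v\|^2/2}\,d\Pi_{i-1}$ and $\bar v=\int v\,d\Pi_{i-1}$. Then $\mathbb EZ=1$, $\mathbb E|Z-1|^3=O(r^{3/2})$, and
$$
\operatorname{Var}Z=\iint\big(e^{\langle v,v'\rangle}-1\big)\,d\Pi_{i-1}\,d\Pi_{i-1}\ge\|\bar v\|^2 .
$$
The inequality $\log(1+x)\le x-x^2/2+x^3/3$ gives $-\mathbb E\log Z\ge\|\bar v\|^2/2-o(r)$. Insert this into (A.13), average over $Y_i$ and use convexity:
$$
\frac1L\,\mathbb E\|\widehat A-B^*\|^2\le\frac{sL\log(pL/s)}N+(2\eta^2+o(1))r .
$$
The matrix $\widehat A$ has zero row sums, and its columns are within $O(\sqrt r)$ of those of $B^*$. Hence $\overline{\mathcal E}\le\mathcal E$ at $\widehat A/(L+\gamma^2)$. Apply (A.11) and let $\eta\downarrow0$.

*Step 3: lower bound.* We use spikes just below the detection level, in the spirit of Donoho et al. (1992). Put
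$$
s'=\lfloor s/2\rfloor-1,\qquad q=\Big\lfloor\frac{p-L+1}{Ls'}\Big\rfloor,\qquad h^2=2(1-\eta)\frac Ln\log q .
$$
Let the first $L-1$ rows of $B^*$ form the matrix $T$ with rows $(e_k-e_{k+1})^\top$.

Among the other rows, choose $Ls'$ disjoint blocks of size $q$. Assign $s'$ blocks to each pair $(k,k+1)$, with indices modulo $L$. Independently in each block, set one uniformly chosen row equal to $h(e_k-e_{k+1})^\top/\sqrt2$. All remaining rows are zero. Every column is then $s$-sparse, and $B^*\mathbf 1=0$.

The Gram matrix $\Gamma_2$ of the block rows is nonrandom, has operator norm $O(r)=o(1)$, and annihilates $\mathbf 1$. Since $T$ has full row rank and kernel spanned by $\mathbf 1$, there is a positive definite $\Sigma_1$ with
$$
T^\top\Sigma_1T=\gamma^2(I-\mathbf 1\mathbf 1^\top/L)-\Gamma_2 .
$$
Take $\Sigma_w=\operatorname{diag}(\Sigma_1,I)$ and $M=\Sigma_wB^*$. This defines a prior on $\Theta(s,\Delta)$ with fixed covariance.

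Given any $\widehat B$, center the rows of $(L+\gamma^2)\widehat B$ and project the result onto the convex hull of the support of the prior. Call the projection $A$. It is no farther from $B^*$, and $\tau_LL^{-2}\|A-B^*\|^2=o(1)$ uniformly. By (A.11), whether or not the loss is truncated,
$$
\overline{\mathcal E}(\widehat B)\ge(1-o(1))\,\tau_LL^{-2}\|A-B^*\|^2 .
$$

With probability tending to one, all class counts $n_k$ equal $(1+o(1))n/L$. Given the labels, the blocks are independent. In a block with active row $j_0$, the posterior mass of row $j$ is proportional to $e^{\omega Z_j}$. Here the $Z_j\sim N(\omega\mathbf 1\{j=j_0\},1)$ are independent, and
$$
\omega^2=h^2(n_k+n_{k+1})/2=(2-2\eta+o(1))\log q .
$$
Since $q\to\infty$, we have $\max_{j\ne j_0}Z_j-Z_{j_0}\to\infty$ in probability. The posterior mass of $j_0$ therefore tends to zero, and the Bayes squared error of the block is at least $(1-o(1))h^2$. Summing over the blocks,
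$$
\mathfrak R_n\ge(1-o(1))\,\tau_LL^{-2}\cdot Ls'h^2=(1-\eta-o(1))\,\tau_L\,\frac{s\log\{p/(sL)\}}n .
$$
Let $\eta\downarrow0$. ∎

## Appendix B. Technical lemmas

We keep the conventions stated at the start of Appendix A. The lemmas below do not use the centering $\mathbb EX=0$.

### B.1 Near ties between the scores

**Lemma 6.** *Under Assumptions 1 and 2, with $L\le n$, for $0<u\le t\le1$,*
$$
\nu(\mathcal G\cap\{D_2\le u\})\lesssim\kappa u,\qquad \nu(\mathcal G\cap\{D_2\le u,\ D_3\le t\})\lesssim\kappa ut .
$$
*Moreover, for all $t>0$,*
$$
\sum_{k<\ell}w_{k\ell}\lesssim\kappa,\qquad \sum_{k<\ell}\sigma_{k\ell}(F_{k\ell}\cap\mathcal G\cap\{D_3<t\})\lesssim\kappa t .
$$

*Proof.* Let $\Psi_t=t\log\sum_ke^{S_k/t}$, and let $q_k\propto e^{S_k(x)/t}$ be probabilities. Then $\nabla\Psi_t=\sum_kq_k\mu_k$ and $\nabla^2\Psi_t=J_t/t$, where $J_t$ is the covariance of the class means under $q$. Write $\mathsf e_2$ for the second elementary symmetric function of the eigenvalues. The Cauchy–Binet formula gives
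$$
\operatorname{tr}J_t=\sum_{k<\ell}q_kq_\ell\|\mu_{k\ell}\|^2,\qquad
\mathsf e_2(J_t)=4\sum_{j<k<\ell}q_jq_kq_\ell\operatorname{area}(\mu_j,\mu_k,\mu_\ell)^2 .
$$
If $D_2\le t$, the largest weight is at most $e/(1+e)$. Two independent draws from $q$ then differ with probability at least $1/4$. If $D_3\le t$, the two largest weights sum to at most $2e/(1+2e)$. Three draws are then distinct with probability at least $1/28$. By Assumption 2, there is $c=c(c_0)>0$ such that
$$
\operatorname{tr}J_u\ge c\ \text{ on }\{D_2\le u\},\qquad \mathsf e_2(J_t)\ge c\ \text{ on }\{D_3\le t\}.
\tag{B.1}
$$
Also $\operatorname{tr}J_t\le\Lambda$ everywhere.

Consider the map
$$
T(x)=x+\Lambda^{-1}\{\nabla\Psi_u(x)+\nabla\Psi_t(x)\}.
$$
It is the gradient of a strictly convex function, and hence injective. For $x\in\mathcal G$, the displacement $y=T(x)-x$ satisfies $|x^\top y|\le2$, $\|y\|^2\le4$ and $\max_k|\mu_k^\top y|\le2$.

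The density of $\nu$ is the standard Gaussian density times $e^{\max_kS_k}$. Its value at $T(x)$ is thus at least $e^{-6}$ times its value at $x$. Moreover $D_2(T(x))\le D_2(x)+4$.

The total mass of $\nu$ is $1-R^*$. On $\{D_2\le5\}$, the second most probable class has joint density at least $e^{-5}$ times that of the first. Hence $\nu(D_2\le5)\le e^5\kappa$. A change of variables now gives
$$
\int_{\mathcal G\cap\{D_2\le1\}}\det\Big(I+\frac{J_u}{\Lambda u}+\frac{J_t}{\Lambda t}\Big)\,d\nu\le e^{11}\kappa .
\tag{B.2}
$$

For positive semidefinite $U$ and $U'\ne0$, we have $\det(I+U+U')\ge\operatorname{tr}U$, and also
$$
\begin{aligned}
\det(I+U+U')&\ge\mathsf e_2(U+U')\ge\operatorname{tr}U\operatorname{tr}U'-\operatorname{tr}(UU')\\
&\ge\operatorname{tr}U\,(\operatorname{tr}U'-\|U'\|_{\rm op})\ge\operatorname{tr}U\,\frac{\mathsf e_2(U')}{\operatorname{tr}U'} .
\end{aligned}
$$
By (B.1), the integrand in (B.2) is at least $c/(\Lambda u)$ on $\{D_2\le u\}$. It is at least $c^2/(\Lambda^3ut)$ on $\{D_2\le u,\ D_3\le t\}$. This proves the first two claims.

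Let $z\in F_{k\ell}\cap\mathcal G$. For all sufficiently small $u>0$, the point $z+ud_{k\ell}$ lies in $\mathcal G$ and has $k,\ell$ as its first and second classes. If $D_3(z)<t$, that inequality persists as well. Divide the first two claims by $u$, use (A.1), and let $u\downarrow0$. Fatou's lemma gives the last two claims for $t\le1$. For $t>1$, the fourth claim follows from the third. ∎

### B.2 Stability of the weights

**Lemma 7.** *Under Assumptions 1–3, let $w'$ be the weights of means $\mu'_k$ and class probabilities $\pi'_k$, with identity covariance. Suppose that $\|\mu'_k-\mu_k\|\lesssim\delta$ and $|\pi'_k/\pi_k-1|\lesssim\delta$ for all $k$. Then*
$$
\sum_{k<\ell}|w'_{k\ell}-w_{k\ell}|\lesssim\kappa\delta .
$$

*Proof.* The primed model satisfies Assumptions 1 and 2 with $2c_0$ in place of $c_0$. Outside a set that is negligible under both models, the joint densities $p_k$ and $p'_k$ of class $k$ are within a factor of two, for all $k$. Since $1-R^*=\int\max_kp_k$ and $R^*=\int\min_j\sum_{k\ne j}p_k$, it follows that $\kappa'\le3\kappa$.

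Fix a pair. The total masses of $\sigma_{k\ell}$ and $\sigma'_{k\ell}$ have ratio $1+\widetilde O(\delta)$. Using one standard Gaussian vector $W$, put $z=z_{k\ell}+P_{k\ell}W$ and $z'=z'_{k\ell}+P'_{k\ell}W$. Each $S_j(z)-S'_j(z')$ is Gaussian, with mean and standard deviation $\widetilde O(\delta)$. Outside a negligible event, all these differences are bounded by some $t\lesssim\delta$.

On that event, $z\in F_{k\ell}$ and $D_3(z)>2t$ imply $z'\in F'_{k\ell}$. Up to a negligible term, therefore,
$$
(w_{k\ell}-w'_{k\ell})_+\lesssim\delta w_{k\ell}+\sigma_{k\ell}(F_{k\ell}\cap\{D_3\le2t\}).
$$
Sum over pairs and apply Lemma 6. Then exchange the roles of the two models. ∎

### B.3 Estimating a mean gradient with unknown covariance

**Lemma 8.** *Let $X,X_1,\dots,X_N$ be independent $N_p(\mu,\Sigma_w)$ vectors, with $C_3\log^3n\le N\le n$ for a large constant $C_3$. Let $h:\mathbb R^p\to\{-1,0,1\}$ be measurable, and put*
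$$
q=\mathbb P\{h(X)\ne0\},\qquad c=\Sigma_w^{-1}\mathbb E[h(X)(X-\mu)].
$$
*Let $h^{(j)}$ be the convolution of $h$ with $N(0,I/j)$, and let $d\omega$ be as in (2.4). As $j\to\infty$, the averages $\int\nabla h^{(j)}(\sum_i\omega_iX_i)\,d\omega$ converge in probability to a statistic $\widehat c$ that does not depend on $(\mu,\Sigma_w)$. Up to negligible terms,*
$$
\|c\|\lesssim q,\qquad \mathbb E\|\widehat c-c\|\lesssim N^{-1/4}q .
$$

*Proof.* Let $f$ be smooth and bounded with bounded gradient, and write $G(f)=\int\nabla f(\sum_i\omega_iX_i)\,d\omega$. Let $a_j$ be the squared $L^2$-norm of the Hermite component of $f$ of degree $j$ under $N_p(\mu,\Sigma_w)$.

For each $\omega$, the vector $\sum_i\omega_iX_i$ has law $N_p(\mu,\Sigma_w)$. By Gaussian integration by parts,
$$
\mathbb EG(f)=\Sigma_w^{-1}\mathbb E[f(X)(X-\mu)],\qquad \|\mathbb EG(f)\|^2=a_1 .
$$
For independent $\omega$ and $\omega'$, the two corresponding vectors have correlation $\rho=\omega^\top\omega'$. Mehler's formula, applied to $\nabla f$, gives
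$$
\mathbb E\|G(f)-\mathbb EG(f)\|^2=\sum_{j\ge2}j\,a_j\,\mathbb E\rho^{j-1}.
$$

We have $\rho=1/N+(1-1/N)y$, where $y$ has density proportional to $(1-y^2)^{(N-4)/2}$ on $[-1,1]$. Let $\rho_0$ be a large constant multiple of $\sqrt{\log n/N}$. Outside $[-\rho_0,\rho_0]$, the density of $\rho$ is at most $n^{-K}$. Since $\int_{-1}^1j|x|^{j-1}dx=2$ for every $j$,
$$
\mathbb E\|G(f)-\mathbb EG(f)\|^2\le\sum_{j\ge2}\big(j\rho_0^{j-1}+2n^{-K}\big)a_j .
\tag{B.3}
$$
In particular, $f\mapsto G(f)$ is a bounded linear map between the two $L^2$ spaces.

The functions $h^{(j)}$ are bounded and converge to $h$ almost everywhere. Hence $G(h^{(j)})$ converges in $L^2$ under every parameter, and the formulas above pass to the limit $f=h$. All the sampling laws are mutually absolutely continuous, so their limits in probability agree. This defines $\widehat c$. When $h$ depends on earlier data, the same argument applies to the joint laws.

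Now let the $a_j$ refer to $h$. Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11) states that, for $0\le b\le1$,
$$
\sum_jb^ja_j\le\big(\mathbb E|h(X)|^{1+b}\big)^{2/(1+b)}=q^{2/(1+b)}.
$$
Take $b=1/\log n$, so that the right side is at most $e^{2K}(q+n^{-K})^2$. The term $j=1$ gives the bound on $\|c\|$.

For $C_3$ large, $\rho_0\le b/2$. Then $j\rho_0^{j-1}\le2\rho_0b^{j-2}$ for all $j\ge2$. Inserting this into (B.3) yields $\mathbb E\|\widehat c-c\|^2\lesssim N^{-1/2}q^2$, up to a negligible term. ∎
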